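\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathsf{W}_1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\title{Flow Matching with distribution-free Lipschitz guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{center}
\begin{minipage}{0.8\textwidth}
Wasserstein bounds for Flow Matching contain the exponential of the time-integrated Lipschitz constant of the vector field. This factor is usually controlled by assumptions on the target. We ask how small it can be made for all targets in a ball at once, by the choice of the conditional probability path. At accuracy $\eps$, Gaussian paths need an integrated constant of order $d/\eps^2$. We show that drawing the terminal variance at random reduces this to $d\log(1/\eps)+\log^2(1/\eps)$, and that no rotation equivariant path does better. On the real line the lower bound holds for every path, so a polynomial factor is impossible. The one-sided Lipschitz constant behaves differently. We construct a path on the line for which, after one fixed dilation, the flow of every target is a contraction. Its factor is of order $1/\eps$, which is optimal. In dimension $d$ the construction gives $(C/\eps)^d$.
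\end{minipage}
\end{center}

\section{Introduction}
A flow-based generative model transforms a latent variable $Z\sim p_0$ into an approximate sample from a distribution $\PP^*$ on $\R^d$ by solving
\begin{equation}\label{eq:ode}
\frac{d}{dt}\psi_t(x)=v_t(\psi_t(x)),\qquad \psi_0(x)=x,\qquad t\in[0,1].
\end{equation}
In Flow Matching \citep{lipman}, the user chooses for each data point $y$ a path of densities $p_t(\cdot|y)$ from $p_0$ to a distribution concentrated near $y$, together with a vector field $v_t(\cdot|y)$ that generates it. Least-squares regression on these conditional fields yields $v$. If $\Gamma_t$ bounds the Lipschitz constant at time $t$, Gr\"onwall's lemma turns the regression error into a Wasserstein error at the price of the factor
\[
e^{\Lambda},\qquad \Lambda=\int_0^1\Gamma_t\dd t .
\]

\citet{kunkel} studies this factor for Gaussian paths with a general variance function $\sigma_t$, which decreases from $1$ to $\smin$. She observes that $\int_0^1|\sigma_t'/\sigma_t|\dd t$ is the same for all variance functions, and she bounds $\Lambda$ through conditions on the covariance of the reweighted target. She also notes that the one-sided Lipschitz constant would suffice, but keeps the two-sided one for consistency with earlier work. For Gaussian paths some condition on the target is needed in either case: a target with two atoms gives $\Lambda\gtrsim\smin^{-2}$.

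The target is unknown, whereas the path is ours to choose. We therefore reverse the roles of the two. \emph{What is the best Lipschitz guarantee that a conditional path can give for all targets simultaneously, and does it matter whether the guarantee is one-sided?}

For targets in a ball and relative accuracy $\eps$, we prove the following.
\begin{enumerate}
\item A \emph{random} variance function gives $\Lambda\lesssim d\log(1/\eps)+\log^2(1/\eps)$ for every target. It suffices to stop the Gaussian path early with a small probability (Theorem~\ref{thm:upper}).
\item This is optimal up to a universal constant among all rotation equivariant paths, with any latent distribution. For $d=1$ it is optimal among all paths (Theorem~\ref{thm:lower}). The term $\log^2(1/\eps)$ comes from the mixture structure of Flow Matching, since on the line general flows need only $\log(1/\eps)$.
\item For the one-sided constant on the line, the best factor $e^\Lambda$ is of order $1/\eps$, over latent distributions with bounded interquartile range. In dimension $d$, the factor $(C/\eps)^d$ is attainable (Theorem~\ref{thm:onesided}).
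\end{enumerate}
On the line, the two versions of Gr\"onwall's lemma thus lead to the optimal factors $\exp(\Theta(\log^2(1/\eps)))$ and $\Theta(1/\eps)$.

\paragraph{Further related work}
Besides \citet{kunkel}, the closest results are those of \citet{benton} and \citet{steph25,steph26}. They bound two-sided or one-sided constants for Gaussian paths under covariance conditions or weak log-concavity. For arbitrary targets of bounded support, the known Gr\"onwall factors are exponential in a power of $1/\smin$ \citep{kunkeltrabs,beyler}. The two-component example of \citet{mikulincer} shows that this is unavoidable for Gaussian smoothing.

\citet{tsimpos} and \citet{chen} optimize scalar schedules with respect to Lipschitz criteria for a given transport or target. Gaussian scale mixtures are used by \citet{yang} to generate heavy tails, and \citet{zhou} analyze the Euler scheme for exact fields with non-Gaussian latent distributions. Gr\"onwall's lemma can be avoided if the error in the Jacobian is also controlled \citep{li}. We credit the sources of individual techniques where they are used.

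\paragraph{Outline}
Section~\ref{sec:setting} defines conditional paths and their guarantees. Section~\ref{sec:two} treats the Lipschitz constant and Section~\ref{sec:one} its one-sided version. Section~\ref{sec:rate} draws the consequence for distribution estimation, and Section~\ref{sec:outlook} states what is not covered. The proofs are in Section~\ref{sec:proofs}, with routine steps in the appendix.

\subsection{Some notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $D_x$ for the Jacobian and $\W$ for the Wasserstein-$1$ distance. The constants $c,C$, and those hidden in $\lesssim$ and $\gtrsim$, are positive and universal. In particular, they do not depend on $d$. We set $x_\pm=\max(\pm x,0)$. Targets are supported in
\[
B=\{y\in\R^d:|y|\le\sqrt d\}\supset[-1,1]^d,
\]
and throughout $0<\eps\le1/64$.

\section{Conditional paths and Wasserstein evaluation}\label{sec:setting}
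We allow any sufficiently regular conditional path.

\begin{definition}\label{def:path}
A \emph{conditional path} is a measurable family of positive probability densities $p_t(\cdot|y)$ and vector fields $v_t(\cdot|y)$ on $\R^d$, for $t\in[0,1]$ and $y\in B$, with two properties.
\begin{enumerate}
\item The density $p_t(x|y)$ is continuous in $(t,x)$, and $p_0(\cdot|y)=p_0$ does not depend on $y$.
\item For each $y$, the time interval splits into finitely many subintervals. On the closure of each, $p$ and $v$ are continuously differentiable in $(t,x)$ and satisfy $\partial_tp+\dv(pv)=0$. At the break points, $v$ is taken to be right-continuous.
\end{enumerate}
The path has \emph{accuracy} $\eps$ if $\int|x-y|\,p_1(x|y)\dd x\le\eps\sqrt d$ for all $y\in B$. It is \emph{isotropic} if $p_t(Ox|Oy)=p_t(x|y)$ and $v_t(Ox|Oy)=Ov_t(x|y)$ for all $O\in SO(d)$.
\end{definition}

For $d=1$ every path is isotropic. In any dimension this holds for the paths $m_ty+\sigma_tZ$ with scalar schedules and spherically symmetric $Z$. For a target $\PP$ on $B$, the marginal density and vector field are
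\begin{equation}\label{eq:marginal}
p_t^{\PP}(x)=\int p_t(x|y)\dd\PP(y),\qquad
v_t^{\PP}(x)=\frac{1}{p_t^{\PP}(x)}\int v_t(x|y)p_t(x|y)\dd\PP(y).
\end{equation}
Accuracy $\eps$ is equivalent to $\W(\PP,p_1^{\PP})\le\eps\sqrt d$ for all $\PP$.

\begin{definition}\label{def:guarantee}
An integrable function $\Gamma\ge0$ is a \emph{Lipschitz guarantee} for a conditional path if
\begin{equation}\label{eq:two}
|v_t^{\PP}(x)-v_t^{\PP}(x')|\le\Gamma_t|x-x'|
\end{equation}
for all $t\in[0,1)$, all $x,x'\in\R^d$ and all finitely supported $\PP$ on $B$. It is a \emph{one-sided guarantee} if instead
\begin{equation}\label{eq:one}
\langle v_t^{\PP}(x)-v_t^{\PP}(x'),x-x'\rangle\le\Gamma_t|x-x'|^2 .
\end{equation}
In both cases we write $\Lambda=\int_0^1\Gamma_t\dd t$.
\end{definition}

By the law of large numbers, applied at $x$ and $x'$, both bounds extend to every $\PP$ for which the integrals in \eqref{eq:marginal} converge absolutely. A guarantee is thus a constraint that can be imposed on the model class before seeing the data, without excluding the true field or the empirical one. It enters the error through the following standard bound, see \citet{albergo}, \citet{benton} and \citet{steph25}.

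\begin{lemma}\label{lem:gronwall}
Consider a conditional path with accuracy $\eps$ and one-sided guarantee $\Gamma$. Let $\hat v$ be measurable, locally bounded and continuous in $x$. Assume that it satisfies \eqref{eq:one}, and let $\hat\psi$ be its flow. For every $\PP^*$ on $B$ and every finitely supported $\PP$ on $B$,
\[
\W(\PP^*,\PP^{\hat\psi_1(Z)})\le\W(\PP^*,\PP)+\eps\sqrt d
+e^{\Lambda}\Big(\int_0^1\!\!\int|\hat v_t-v_t^{\PP}|^2p_t^{\PP}\dd x\dd t\Big)^{1/2}.
\]
\end{lemma}

The next example, a version of the one by \citet{mikulincer}, gives the baseline.

\begin{example}\label{ex:gauss}
Take the path $m_ty+\sigma_tZ$ with $Z\sim\mathcal N(0,I_d)$, where $(m_t,\sigma_t)$ runs from $(0,1)$ to $(1,\smin)$. Let $\PP=\frac12(\delta_y+\delta_{-y})$ with $|y|^2=d$. The covariance formula of \citet{kunkel} gives
\[
D_xv_t^{\PP}(0)=\frac{\sigma_t'}{\sigma_t}I_d+\Big(\frac{m_t^2}{2\sigma_t^2}\Big)'yy^\top .
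\]
Every one-sided guarantee therefore has $\Lambda\ge\log\smin+d/(2\smin^2)$. Accuracy $\eps$ requires $\smin\le\sqrt{\pi/2}\,\eps$, so $\Lambda\gtrsim d/\eps^2$ for all schedules.
\end{example}

\section{Optimal Lipschitz constant of the vector field}\label{sec:two}
The covariance formula has a counterpart for arbitrary mixtures. Since we may choose the target, it yields a pointwise restriction on the path.

\begin{lemma}\label{lem:jacobian}
Let $p_i>0$ and $v_i$ be finitely many continuously differentiable densities and vector fields, and put $s_i=\nabla\log p_i$. For weights $w_i$, let $v=\sum_iw_ip_iv_i/\sum_iw_ip_i$. Then
\begin{equation}\label{eq:jacobian}
D_xv(x)=\E[D_xv_I(x)]+\Cov\big(v_I(x),s_I(x)\big),
\end{equation}
where $I=i$ with probability proportional to $w_ip_i(x)$. If $v$ is $\Gamma$-Lipschitz for every choice of weights, then
\begin{equation}\label{eq:pair}
|v_i(x)-v_j(x)|\,|s_i(x)-s_j(x)|\le8\Gamma\qquad\text{for all }i,j,x.
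\end{equation}
\end{lemma}

For a Gaussian path, the left side of \eqref{eq:pair} is large between two distant data points, where both conditional densities are tiny and steep. We cover these regions with a small amount of mass that has stopped moving.

Let $\smin=2^{-J}$ with $J\in\mathbb N$, and let $\sigma_t=\smin^t$ be the variance function used by \citet{kunkel}. Let $\Sigma$ take each of the values $1,2^{-1},\dots,2^{-(J-1)}$ with probability $\smin$, and the value $\smin$ otherwise. With $Z\sim\mathcal N(0,I_d)$ independent of $\Sigma$, set
\begin{equation}\label{eq:floor}
X_t=(1-\varsigma_t^2)\,y+\varsigma_tZ,\qquad \varsigma_t=\max(\sigma_t,\Sigma).
\end{equation}
Let $p_t(\cdot|y)$ be the density of $X_t$ and $v_t(x|y)=\E[\dot X_t\mid X_t=x]$. Training consists of regressing $\dot X_t$ on $X_t$ as usual, and $\Sigma$ is not passed to the model.

\begin{theorem}\label{thm:upper}
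The path \eqref{eq:floor} is isotropic, has latent distribution $\mathcal N(0,I_d)$ and has accuracy $6\smin$. It admits the constant Lipschitz guarantee
\[
\Gamma_t=8\log(1/\smin)\big(2d+\log(3/\smin)\big).
\]
In particular, accuracy $\eps$ is attainable with $\Lambda\lesssim d\log(1/\eps)+\log^2(1/\eps)$.
\end{theorem}

Both terms are necessary.

\begin{theorem}\label{thm:lower}
Every Lipschitz guarantee of an isotropic conditional path with accuracy $\eps$ satisfies
\[
\Lambda\gtrsim d\log(1/\eps)+\log^2(1/\eps),
\]
whatever the latent distribution. For $d=1$ this holds for every conditional path.
\end{theorem}

The first term follows from Fano's inequality. The second term is the main point, and it exceeds the amount of information that the path has to transmit. It comes from the order of the real line, or of the radii. Mass that lags behind its destination has to pass the distributions that belong to other data points. If these are separated up to probability $\eta$, then by \eqref{eq:pair} both passing them and undoing their separation cost about $\log(1/\eta)$. We make this precise by a maximum principle for quantiles. It shows that each refinement of the resolution by a factor $3$ costs $c\log(1/\eps)$, and that these costs add up.

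The obstruction disappears if the vector field need not be of the form \eqref{eq:marginal}.

\begin{example}\label{ex:free}
Let $d=1$ and $Z\sim\mathcal N(0,1)$. For every $\PP$ on $[-1,1]$ there is a vector field with Lipschitz constant at most $\log(5/\eps)$ at all times whose flow satisfies $\W(\PP,\PP^{\psi_1(Z)})\le\eps$.
\end{example}

\section{One-sided Lipschitz constant of the vector field}\label{sec:one}
For the path in Example~\ref{ex:gauss}, passing to the one-sided constant does not change the order of $\Lambda$. For the optimal path it does.

\begin{theorem}\label{thm:onesided}
\begin{enumerate}
\item Let the latent variable have independent standard logistic coordinates. There is a conditional path with accuracy $\eps$ and a one-sided guarantee such that
\[
e^\Lambda\le(C/\eps)^d .
\]
For the latent distribution $\mathcal N(0,I_d)$, the same holds with $(C/\eps)^{2d}$. Both paths start with a linear dilation that does not depend on $y$, and the rest of the path contributes at most $3/2$ to $\Lambda$. In the logistic case with $d=1$, the rest contributes nothing.
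\item Let $d=1$, and let $p_0$ have interquartile range $r$. Every one-sided guarantee of a conditional path with accuracy $\eps$ satisfies
\[
e^\Lambda\ge\frac1r\Big\lfloor\frac1{8\eps}\Big\rfloor .
\]
\end{enumerate}
\end{theorem}

The construction uses the lack of memory of the exponential distribution. Start on the line from an exponential distribution with mean about $1/\eps$, and let a front move from left to right through the data range. A particle with destination $y$ rests until the front reaches $y$. It then moves left at a high constant speed until it meets the front, and stays where they met. Most particles therefore end close to $y$.

Ahead of the front, all conditional densities are multiples of the same exponential function. The mixture weights in \eqref{eq:marginal} are then constant in $x$, so the covariance in \eqref{eq:jacobian} vanishes. For every target, the marginal field is zero behind the front and a nonpositive constant ahead of it. It is thus nonincreasing. This is a Flow Matching version of the classical way to sample a distribution from its cumulative hazard. In the proof we smooth the front without losing the monotonicity. For $d\ge2$ we then bend the line into a space-filling curve, a device used for generative networks by \citet{bailey}.

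\section{Rate of convergence}\label{sec:rate}
Let $\PP_n$ be the empirical measure of independent observations $Y_1,\dots,Y_n\sim\PP^*$. Given a path and its guarantee, let $\mathcal M$ be the class of all fields $\hat v$ as in Lemma~\ref{lem:gronwall}. Define the empirical objective and the excess loss by
\[
\Psi_n(\hat v)=\frac1n\sum_{i=1}^n\int_0^1\!\!\int|\hat v_t(x)-v_t(x|Y_i)|^2p_t(x|Y_i)\dd x\dd t,
\qquad \Delta=\Psi_n(\hat v)-\inf_{\mathcal M}\Psi_n .
\]
The quantity $\Delta$ contains both the approximation error and the optimization error.

\begin{corollary}\label{cor:rate}
Let $d\ge3$, $n\ge64^d$ and $\eps=n^{-1/d}$. For every distribution $\PP^*$ on $B$ and every estimator $\hat v\in\mathcal M$,
\[
\E\,\W(\PP^*,\PP^{\hat\psi_1(Z)})\le C_d\,n^{-1/d}+G_n\,\E\sqrt\Delta ,
\]
where $C_d$ depends only on $d$. Here $G_n=n^{C(1+d^{-2}\log n)}$ for the path of Theorem~\ref{thm:upper}, and $G_n=C^dn$ for the logistic path of Theorem~\ref{thm:onesided}.
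\end{corollary}

The rate $n^{-1/d}$ is that of the empirical measure, and it is minimax optimal over all distributions on $B$ \citep{singh}. The improvement lies in the training accuracy that certifies it. For the logistic path, an excess loss that is polynomially small in $n$ suffices. For a Gaussian path of the same accuracy, the factor in Lemma~\ref{lem:gronwall} is at least $\exp(c\,d\,n^{2/d})$ by Example~\ref{ex:gauss}.

\section{Limitations and outlook}\label{sec:outlook}
Theorem~\ref{thm:lower} concerns one function $\Gamma$ that is valid for all targets. It does not exhibit a single target whose own Lipschitz constant has a large integral. For $d\ge2$ the proof of the term $\log^2(1/\eps)$ relies on isotropy, and we do not claim this term for other paths.

The exponent in Theorem~\ref{thm:onesided} is shown to be optimal only for $d=1$ and the logistic latent distribution. We do not know the best exponent for a Gaussian latent variable, nor whether it has to grow with $d$.

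All results concern the exact ODE, and we do not bound network sizes or discretization errors. The fields of Theorem~\ref{thm:onesided} are steep at the front, so the path \eqref{eq:floor} is the more natural candidate for experiments.

\section{Proofs}\label{sec:proofs}
Lemmas~\ref{lem:gronwall}, \ref{lem:jacobian} and \ref{lem:fano} are proved in Appendix~\ref{app}.

\subsection{Proofs of Section~\ref{sec:two}}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Regularity and isotropy are clear from \eqref{eq:floor}, and $X_0=Z$. Since $\E\Sigma\le3\smin$, we have $\E|X_1-y|\le\sqrt d\,\E[\Sigma+\Sigma^2]\le6\smin\sqrt d$.

Put $\kappa(\sigma)=\sigma^{-2}-1$. Completing the square shows that the density of $\mathcal N((1-\sigma^2)y,\sigma^2I_d)$ with respect to $\mathcal N(0,I_d)$ is
\begin{equation}\label{eq:ratio}
f_\sigma(x)=\sigma^{-d}\exp\Big(\frac{(1-\sigma^2)|y|^2}{2}-\frac{\kappa(\sigma)|x-y|^2}{2}\Big).
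\end{equation}
Fix $t\in(0,1)$, $x\in\R^d$ and $y\in B$. For a possible value $\sigma<1$ of $\varsigma_t$, let $\sigma^+$ be the smallest power of $2$ with $\sigma^+\ge\min(1,2\sigma)$. Then $\sigma<\sigma^+\le4\sigma$ and $\kappa(\sigma^+)\le\kappa(\sigma)/4$, and the event $\{\varsigma_t=\sigma^+\}$ has probability $\smin$. Let $\pi$ be the conditional distribution of $\varsigma_t$ given $X_t=x$. By \eqref{eq:ratio}, $|y|^2\le d$ and $4\sqrt e\le e^2$,
\[
\pi(\sigma)\exp\Big(\frac38\kappa(\sigma)|x-y|^2\Big)\le\frac{e^{2d}}{\smin}\,\pi(\sigma^+).
\]
The map $\sigma\mapsto\sigma^+$ is at most two-to-one on the values of $\varsigma_t$, and $\kappa(1)=0$. The sum of the left side over all values of $\varsigma_t$ is therefore at most $3e^{2d}/\smin$. Jensen's inequality, used as in the score bound of \citet{jiang}, gives
\begin{equation}\label{eq:ell}
\E\big[\kappa(\varsigma_t)|x-y|^2\,\big|\,X_t=x\big]\le\ell:=\frac83\big(2d+\log(3/\smin)\big).
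\end{equation}

Now let $Y\sim\PP$ have finite support and be independent of $(Z,\Sigma)$. Apply \eqref{eq:jacobian} to the mixture indexed by $(Y,\Sigma)$. The component velocities and scores at $x$ are
\[
V=\one_{\{\Sigma<\sigma_t\}}\frac{\sigma_t'}{\sigma_t}\big(x-Y-\sigma_t^2Y\big),\qquad S=-x-\kappa(\varsigma_t)(x-Y).
\]
The bound \eqref{eq:ell} holds for each $y$, so it also holds after averaging over $Y$ given $X_t=x$. Under this conditional distribution, using $\kappa(\varsigma_t)\le\kappa(\sigma_t)$ with equality on $\{\Sigma<\sigma_t\}$,
\[
(\E|V|^2)^{1/2}\le\Big|\frac{\sigma_t'}{\sigma_t}\Big|\Big(\sqrt{\ell/\kappa(\sigma_t)}+\sigma_t^2\sqrt d\Big),
\qquad \E|S+x|^2\le\kappa(\sigma_t)\,\ell .
\]
The Cauchy--Schwarz inequality and $\sigma_t^4\kappa(\sigma_t)\le1$ yield
\[
\|D_xv_t^{\PP}(x)\|\le\Big|\frac{\sigma_t'}{\sigma_t}\Big|\big(1+\ell+\sqrt{d\ell}\big)\le3\ell\log(1/\smin).
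\]
At $t=0$ all scores agree, so the covariance vanishes and the bound holds as well.
\end{proof}

\textit{Preparations for the proof of Theorem~\ref{thm:lower}.}
The first term of the lower bound needs no symmetry.

\begin{lemma}\label{lem:fano}
Every Lipschitz guarantee of a conditional path with accuracy $\eps$ satisfies $\Lambda\ge d\log(1/\eps)/20$.
\end{lemma}

For the second term we work on an open interval of $\R$. By a \emph{scalar path} we mean a family of positive probability densities $p_t$ and fields $v_t$ on this interval, with the regularity of Definition~\ref{def:path}. We also require that the distribution functions $F_t$ are continuously differentiable in $(t,x)$ on each time piece, with $\partial_tF_t=-p_tv_t$. We write $s_t=\partial_x\log p_t$ and $Q_t=F_t^{-1}$.

The next lemma is the core of the lower bound. In its second and third conclusions the level $\eta$ only doubles, even when $A$ is large.

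\begin{lemma}\label{lem:barrier}
Let two scalar paths satisfy $|v_t-\tilde v_t|\,|s_t-\tilde s_t|\le8\Gamma_t$. Suppose that
\[
Q_{t_0}(1-\eta)\le\tilde Q_{t_0}(\eta),\qquad\Big|\int_{t_0}^{t_1}\Gamma_t\dd t\Big|\le A .
\]
Put $\rho=4\eta e^{4A}$ and $\beta=e^{-24A}/32$, and assume $\rho\le1/2$. Then
\[
\mathrm{(a)}\ \ Q_{t_1}(1-\rho)\le\tilde Q_{t_1}(\rho),\qquad
\mathrm{(b)}\ \ Q_{t_1}(\beta)\le\tilde Q_{t_1}(2\eta),\qquad
\mathrm{(c)}\ \ Q_{t_1}(1-2\eta)\le\tilde Q_{t_1}(1-\beta).
\]
\end{lemma}

\begin{proof}
For $q\in(0,1)$ define $G(t,q)=F_t(\tilde Q_t(q))$. This function increases from $0$ to $1$ in $q$, and $G(t_0,\eta)\ge1-\eta$. With all functions evaluated at $\tilde Q_t(q)$,
\[
\partial_tG=p_t(\tilde v_t-v_t),\qquad
\partial_qG=\frac{p_t}{\tilde p_t},\qquad
\partial_q^2G=\frac{p_t}{\tilde p_t^2}(s_t-\tilde s_t).
\]
Hence $|\partial_tG|\,|\partial_q^2G|\le8\Gamma_t(\partial_qG)^2$.

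Suppose that a function $\phi$ with $\phi''<0$ touches $G(t,\cdot)$ from above at an interior point $q$, or that a function with $\phi''>0$ touches it from below. Then $\partial_qG=\phi'$ and $|\partial_q^2G|\ge|\phi''|$ at $q$, so
\begin{equation}\label{eq:touch}
|\partial_tG(t,q)|\le8\Gamma_t\frac{\phi'(q)^2}{|\phi''(q)|}.
\end{equation}
We combine this with a standard fact from the maximum principle \citep{hamilton}. The minimum or maximum over a compact $q$-interval of a $C^1$ function $f(t,q)$ is Lipschitz in $t$. For almost every $t$, its derivative equals $\partial_tf$ at any extremal point. We apply this on each time piece.

\underline{Claim (a).}
Let $f(t,q)=\sqrt q+\sqrt{1-G(t,q)}$. By Dini's theorem, $G(t,q)\to0$ uniformly in $t$ as $q\to0$. We can thus fix $\xi\in(0,\eta)$ such that $f(t,\xi)>0.9$ and $f(t,1-\xi)>0.9$ for all $t$. Put
\[
R(t)=\min_{\xi\le q\le1-\xi}f(t,q),\qquad\text{so that}\quad R(t_0)\le2\sqrt\eta .
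\]
Whenever $R=R(t)<0.9$, a minimizer $q$ is interior, and $R-\sqrt q=\sqrt{1-G(t,q)}>0$. Near $q$, the function $\phi(u)=1-(R-\sqrt u)^2$ touches $G(t,\cdot)$ from above. It has
\[
\phi'(q)=\frac{R-\sqrt q}{\sqrt q},\qquad\phi''(q)=-\frac{R}{2q^{3/2}} .
\]
By \eqref{eq:touch}, for almost every such $t$,
\[
|R'|=\frac{|\partial_tG(t,q)|}{2(R-\sqrt q)}\le8\Gamma_t\frac{\sqrt q\,(R-\sqrt q)}{R}\le2\Gamma_tR .
\]
Since $2\sqrt\eta\,e^{2A}=\sqrt\rho<0.9$, Gr\"onwall's lemma and continuity give $R(t)\le\sqrt\rho$ for all $t$ between $t_0$ and $t_1$. At a minimizer we then have $q\le\rho$ and $G(t,q)\ge1-\rho$. Therefore
\begin{equation}\label{eq:boundary}
G(t,\rho)\ge1-\rho\ge1/2\qquad\text{for all $t$ between $t_0$ and $t_1$}.
\end{equation}
For $t=t_1$ this is (a).

\underline{Claim (b).}
Put
\[
M(t)=\max_{\eta\le q\le\rho}\frac{(q-\eta)^2}{G(t,q)} .
\]
We have $M(t_0)\le2\rho^2$. By \eqref{eq:boundary}, the values at both endpoints are at most $2\rho^2$ for all $t$ between $t_0$ and $t_1$. Whenever $M(t)>2\rho^2$, a maximizer $q$ is therefore interior. There, $\phi(u)=(u-\eta)^2/M(t)$ touches $G(t,\cdot)$ from below. As $\phi'^2/\phi''=2\phi$, the bound \eqref{eq:touch} gives $|\partial_tG|\le16\Gamma_tG$ at $q$. Thus $|M'|\le16\Gamma_tM$ almost everywhere on $\{M>2\rho^2\}$, and $M(t_1)\le2\rho^2e^{16A}$. Taking $q=2\eta\le\rho$ yields
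\[
G(t_1,2\eta)\ge\frac{\eta^2}{2\rho^2e^{16A}}=\beta .
\]

\underline{Claim (c).}
Reflect the space variable and exchange the two paths. The assumptions are unchanged, and (b) becomes (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $L=\log(1/\eps)$. By Lemma~\ref{lem:fano}, it suffices to show that $\Lambda\ge L^2/250$ when $L\ge120$.

\underline{Reduction to scalar paths.}
We construct scalar paths indexed by $a\in[0,1]$ with three properties. They have a common initial distribution. Every pair satisfies $|v_t-\tilde v_t|\,|s_t-\tilde s_t|\le8\Gamma_t$. Finally, if $U^a$ has the terminal distribution of path $a$, then $\E|U^a-a|\le\eps$.

For $d=1$, take the conditional paths with $y=a$. Their fields are Lipschitz, so their flows are increasing bijections of $\R$ and $F_t(\psi_t(x))=F_0(x)$. This gives $\partial_tF_t=-p_tv_t$. The inequality for pairs is \eqref{eq:pair}.

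For $d\ge2$, let $\PP_a$ be uniform on the sphere of radius $a\sqrt d$. By isotropy, $p_t^{\PP_a}$ and $p_t^{\PP_a}v_t^{\PP_a}$ are averages over $SO(d)$ of the rotations of a single conditional density and its flux. They inherit the regularity and the continuity equation. Moreover, $p_t^{\PP_a}(x)$ and the radial component $w_t^a$ of $v_t^{\PP_a}(x)$ depend only on $|x|$. By the divergence theorem, the distribution of $|X|$ for $X\sim p_t^{\PP_a}$ is a scalar path on $(0,\infty)$ with field $w_t^a$.

The guarantee extends to all mixtures of $\PP_a$ and $\PP_{a'}$, so \eqref{eq:pair} holds for the two averaged paths. It passes to the radial components, because the term $(d-1)/|x|$ in the scores of the radial densities cancels in the difference. Dividing the radius by $\sqrt d$ leaves the product in \eqref{eq:pair} unchanged, and gives $\E|U^a-a|\le\eps$.

\underline{One scale.}
Let $Q^a_t$ be the quantile functions of these paths. We say that $H(t,\delta,\eta)$ holds if
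\[
Q_t^a(1-\eta)\le Q_t^{a'}(\eta)\qquad\text{whenever }a'-a\ge\delta .
\]
We claim that if $|\int_{t_0}^{t_1}\Gamma_t\dd t|\le A$ and $128\,\eta\,e^{28A}\le1$, then
\begin{equation}\label{eq:step}
H(t_0,\delta,\eta)\quad\Longrightarrow\quad H(t_1,3\delta,2\eta).
\end{equation}
The condition on $A$ says that $\rho\le\beta$ in Lemma~\ref{lem:barrier}. Given $a_4-a_1\ge3\delta$, choose $a_1<a_2<a_3<a_4$ equally spaced. Apply (c) to $(a_1,a_2)$, (a) to $(a_2,a_3)$ and (b) to $(a_3,a_4)$. At time $t_1$ we obtain
\[
Q^{a_1}(1-2\eta)\le Q^{a_2}(1-\beta)\le Q^{a_2}(1-\rho)\le Q^{a_3}(\rho)\le Q^{a_3}(\beta)\le Q^{a_4}(2\eta),
\]
which proves \eqref{eq:step}.

\underline{Iteration.}
Let $K=\lfloor L/4\rfloor$ and $A=L/56$, and suppose that $\Lambda\le KA$. Split $[0,1]$ into $K$ intervals, on each of which $\Gamma$ has integral at most $A$. Markov's inequality, applied at the midpoint of $a$ and $a'$, gives $H(1,3^{-K},2\cdot3^K\eps)$. We apply \eqref{eq:step} to the $K$ intervals, going backwards in time. This is allowed because all levels that occur satisfy $\eta\le2\cdot6^K\eps\le2e^{-0.55L}$, and hence
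\[
128\,\eta\,e^{28A}\le256\,e^{-0.05L}\le1 .
\]
We arrive at $Q_0^0(1-\eta)\le Q_0^1(\eta)$ for some $\eta<1/2$. But $Q_0^0=Q_0^1$ is strictly increasing, a contradiction. Thus $\Lambda>KA\ge L^2/250$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:free}]
Let $T_0\colon\R\to[-1,1]$ be nondecreasing with $T_0(Z)\sim\PP$, and let $h=\eps/2$. Choose a smooth probability density $\chi\le1/h$ supported in $[-h,h]$, and put $T(x)=(T_0*\chi)(x)+hx$. Since $T_0$ has total variation at most $2$, we have $\int|T_0*\chi-T_0|\le2h$ and $h\le T'\le h+2/h$. Hence $\E|T(Z)-T_0(Z)|\le2h=\eps$. The maps
\[
\psi_t(x)=tT(0)+\int_0^xT'(u)^t\dd u
\]
are diffeomorphisms that join the identity to $T$. Their vector field satisfies $(\partial_xv_t)(\psi_t(x))=\log T'(x)$, and $|\log T'|\le\log(5/\eps)$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:one}}
We build the path in stages. The \emph{cost} of a stage is the time integral of its one-sided guarantee. Costs add under concatenation. They do not change under a linear change of time, or when the whole stage is rescaled in space.

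\medskip
\textit{Preparations for the proof of Theorem~\ref{thm:onesided}.}
Let $0<h\le\lambda\le1/3$, $M=1/(\lambda h)$ and $\omega\in\{0,M^{-2}\}$. The value $\omega=0$ serves for the logistic latent distribution, and $\omega=M^{-2}$ for the Gaussian one. Define a probability density on $\R$ by
\[
k(x)\propto\exp\Big(-\lambda x-\frac{\omega x^2}{2}-\frac{x_-^2}{2}\Big).
\]
Let $b=0$ on $(-\infty,0]$, $b=1$ on $[1,\infty)$, and $b(u)=\big(1+e^{1/u-1/(1-u)}\big)^{-1}$ in between. This function is smooth. On $(0,1)$ it satisfies $b'=(u^{-2}+(1-u)^{-2})\,b(1-b)$, so that everywhere
\begin{equation}\label{eq:b}
b'\ge2b(1-b).
\end{equation}
For a destination $a\in[0,1]$ and times $t\in[0,2]$, transport $k$ by the field
\begin{equation}\label{eq:front}
v_t(x|a)=-\one_{\{t\ge a\}}\,M\,b\Big(\frac{x-t}{h}\Big).
\end{equation}

\begin{lemma}\label{lem:front}
For every finitely supported distribution of $a$, the marginal field of \eqref{eq:front} satisfies $\partial_xv_t\le\omega M^2/2$. Moreover, let $X$ be the position at time $2$ of a particle with destination $a$ that starts at $W\sim k$. Then
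\begin{equation}\label{eq:frontacc}
\E\big[(1+|X-a|)\one_{\{W\le1\}}\big]\lesssim\lambda,\qquad
\E\big[|X-a|\one_{\{W>1\}}\big]\lesssim h .
\end{equation}
\end{lemma}

\begin{proof}
\underline{The derivative.}
Put $z=x-t$ and $g(z)=1+Mb(z/h)$. For $z\le0$ all fields and their derivatives vanish, so let $z>0$. Write $s_0=(\log k)'$, and note that $s_0(x)=-\lambda-\omega x$ for $x\ge0$. Components with $a>t$ have density $k$ and velocity $0$.

For $a\le t$, particles follow $\dot z=-g(z)$ from time $a$ on. Let $x_0=a+\zeta$ be the starting point of the particle that is at $x$ at time $t$. Then $x\le x_0\le x+2M$ and $\zeta\ge z$. As the equation for $z$ is autonomous, $\partial\zeta/\partial z=g(\zeta)/g(z)$. The conditional density and its score are therefore
\[
p_t(x|a)=k(x_0)\frac{g(\zeta)}{g(z)},\qquad
s_t(x|a)=s_0(x_0)\frac{g(\zeta)}{g(z)}+\frac{g'(\zeta)-g'(z)}{g(z)} .
\]
Since $g'(\zeta)\ge0$,
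\[
s_0(x)-s_t(x|a)\le\omega(x_0-x)+|s_0(x_0)|\frac{g(\zeta)-g(z)}{g(z)}+\frac{g'(z)}{g(z)} .
\]
The middle term vanishes if $z\ge h$. If $z<h$, then $x_0\le3+2M\le3M$, so $|s_0(x_0)|\le\lambda+3/M\le2\lambda$. From now on we evaluate $g,g'$ at $z$ and $b,b'$ at $z/h$. In both cases,
\begin{equation}\label{eq:scoregap}
s_0(x)-s_t(x|a)\le2\omega M+\frac{g'+2\lambda M(1-b)}{g}.
\end{equation}

Let $\pi(x)$ be the conditional probability of $\{a\le t\}$ given the position $x$. The marginal field is $v_t=-\pi(g-1)$. If $\pi$ is identically $0$ or $1$, it is nonincreasing. Otherwise $\pi'=\pi(1-\pi)(\bar s-s_0)$, where $\bar s$ is a convex combination of the scores $s_t(x|a)$ with $a\le t$. Using \eqref{eq:scoregap}, $g-1=Mb$ and $\lambda Mh=1$, we find
\begin{align*}
\partial_xv_t&=-\pi g'+\pi(1-\pi)(g-1)(s_0-\bar s)\\
&\le\frac{\omega M^2}{2}+\pi\Big(-g'+\frac{g-1}{g}\big(g'+2\lambda M(1-b)\big)\Big)
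=\frac{\omega M^2}{2}+\frac{\pi M}{gh}\big(2b(1-b)-b'\big).
\end{align*}
The last term is nonpositive by \eqref{eq:b}.

\underline{The accuracy.}
Since $\omega\le\lambda^2$, integration over $[0,1/\lambda]$ shows that the normalizing constant of $k$ is at least $e^{-3/2}/\lambda$. Thus
\begin{equation}\label{eq:kbound}
k(x)\le5\lambda\exp(-\lambda x-x_-^2/2).
\end{equation}
Particles move only to the left, and only while $x>t\ge a$. Hence $\min(W,a)\le X\le W$. On $\{W\le1\}$ this gives $|X-a|\le1+W_-$, and the first bound in \eqref{eq:frontacc} follows from \eqref{eq:kbound}.

Now let $1<W\le M$. After time $a$ we have $\dot z=-(M+1)$ as long as $z\ge h$. The particle therefore satisfies $z\le h$ at time $a+W/M\le2$, so $0\le X-a\le h+W/M$. For $W>M$ we use $0\le X-a\le W$. By \eqref{eq:kbound} and $h\le\lambda$,
\[
\E\big[|X-a|\one_{\{W>1\}}\big]\le h+\frac{\E W_+}{M}+\E\big[W\one_{\{W>M\}}\big]\le6h+10h^{-2}e^{-1/h}\lesssim h .\qedhere
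\]
\end{proof}

\begin{lemma}\label{lem:initial}
For $\omega=0$, the increasing map $T$ from the standard logistic distribution to $k$ is $\lambda^{-1}$-Lipschitz. For $\omega=M^{-2}$, the increasing map from $\mathcal N(0,1)$ to $k$ is $M$-Lipschitz.
\end{lemma}

\begin{proof}
Let $\omega=0$, and let $F$ be the distribution function of $k$. The logistic density equals $u(1-u)$ at its $u$-quantile, so it suffices to show $k\ge\lambda F(1-F)$. For $x\ge0$ we have $k=\lambda(1-F)$. For $x<0$, log-concavity of $k$ gives
\[
\frac{F(x)}{k(x)}\le\frac{F(0)}{k(0)}=\int_0^\infty e^{\lambda u-u^2/2}\dd u\le\sqrt{2\pi}\,e^{\lambda^2/2}\le3\le\frac1\lambda .
\]
The second claim follows from the contraction theorem of \citet{caffarelli}: if $V(x)-\omega x^2/2$ is convex, the monotone map from $\mathcal N(0,1)$ to the density proportional to $e^{-V}$ is $\omega^{-1/2}$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onesided}]
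\underline{Part 1.}
It suffices to treat destinations $y$ in the unit ball and to obtain an expected error of at most $C\eps$. Indeed, we may then replace $\eps$ by $\eps/C$, dilate the latent variable by $\sqrt d$ and rescale the whole path by $\sqrt d$. The dilation multiplies $e^\Lambda$ by $\sqrt d\le2^d$. We write $x=(x_1,x')\in\R\times\R^{d-1}$. For $d=1$, everything that involves $x'$ is omitted and $N=1$.

We first choose a curve. Take an $\eps$-net of the unit ball of $\R^{d-1}$ with $N\le(3/\eps)^{d-1}$ points. Joining points at distance at most $2\eps$ gives a connected graph. A closed walk around a spanning tree has length at most $4\eps N$. Put $D=4N$. Traversing this walk with period $\eps$ and mollifying slightly gives a smooth $D$-Lipschitz map $\gamma$ from $\R$ to the unit ball of $\R^{d-1}$. In every period it comes within $2\eps$ of each point of that ball. Hence the curve
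\[
\mathbf c(a)=(2a-1,\gamma(a))
\]
admits a measurable choice of $a(y)\in[0,1]$ with $|\mathbf c(a(y))-y|\le4\eps$.

Set $\lambda=\eps$ and $h=\eps/D$. Let $T$ be the map from Lemma~\ref{lem:initial}, and let $K\in\{\lambda^{-1},M\}$ be its Lipschitz bound. Since $k$ is positive and $C^1$, the map $T$ is a $C^2$ diffeomorphism. The path has five stages.
\begin{enumerate}
\item Dilate $x_1$ by the factor $DK$. This costs $\log(DK)$.
\item Interpolate linearly from the identity to the map $x_1\mapsto D\,T(x_1/(DK))$. This map has derivative in $(0,1]$, so the field is nonincreasing and the cost is $0$. Now $x_1=DW$ with $W\sim k$.
\item Run \eqref{eq:front} with destination $a(y)$ in the variable $x_1/D$. The coordinates $x'$ are independent of $x_1$, and their distribution does not depend on $y$. The marginal field is therefore the rescaled one-dimensional field in the first coordinate, and zero in the others. By Lemma~\ref{lem:front}, the cost is $\omega M^2\in\{0,1\}$.
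\item Contract $x'$ by the factor $\eps/\sqrt d$, at no cost. Then follow the field $(0,\gamma(x_1/D))$ for one unit of time. The symmetric part of its Jacobian has norm at most $1/2$, so this costs $1/2$.
\item Contract and translate $x_1$ to $2x_1/D-1$, at no cost.
\end{enumerate}
Only the field of the third stage depends on $y$. In the other stages, the marginal field equals the conditional field for every target. All stages have the regularity required in Definition~\ref{def:path}.

The terminal point is $\mathbf c(X)+(0,\eps Z'/\sqrt d)$, with $X$ as in Lemma~\ref{lem:front} and $Z'$ the last $d-1$ latent coordinates. We have
\[
|\mathbf c(X)-\mathbf c(a)|\le\min\big((2+D)|X-a|,\ 2+2|X-a|\big).
\]
By \eqref{eq:frontacc}, the expected distance to $y$ is at most $C(\eps+Dh+\lambda)\lesssim\eps$. Finally, $e^\Lambda\le e^{3/2}DK$. In the logistic case $DK=D/\eps$, and in the Gaussian case $DK=(D/\eps)^2$. Since $D/\eps\le(C/\eps)^d$, this proves the first part.

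\underline{Part 2.}
Let $Q_0$ be the quantile function of $p_0$. For $u\in(2\eps,1-2\eps)$, consider the target $u\delta_{-1}+(1-u)\delta_1$. Its flow $\psi_1$ is increasing and $e^\Lambda$-Lipschitz, and $\psi_1\circ Q_0$ is the quantile function of the generated distribution. The accuracy assumption gives
\[
\int_0^1\big|\psi_1(Q_0(w))-\operatorname{sign}(w-u)\big|\dd w\le\eps .
\]
By monotonicity, $\psi_1(Q_0(u+2\eps))\ge1/2$ and $\psi_1(Q_0(u-2\eps))\le-1/2$. Hence
\[
Q_0(u+2\eps)-Q_0(u-2\eps)\ge e^{-\Lambda}.
\]
Summing over $\lfloor1/(8\eps)\rfloor$ adjacent intervals of length $4\eps$ in $[1/4,3/4]$ proves the claim.
\end{proof}

\subsection{Proofs of Section~\ref{sec:rate}}
\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For both paths, the conditional velocities are square integrable and $v^{\PP_n}\in\mathcal M$. Since $v^{\PP_n}$ is their conditional expectation given time and position,
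\[
\Psi_n(\hat v)=\Psi_n(v^{\PP_n})+\int_0^1\!\!\int|\hat v_t-v_t^{\PP_n}|^2p_t^{\PP_n}\dd x\dd t .
\]
The last integral therefore equals $\Delta$. Apply Lemma~\ref{lem:gronwall} with $\PP=\PP_n$. For $d\ge3$ and any $\PP^*$ on $B$, we have $\E\,\W(\PP^*,\PP_n)\le C_dn^{-1/d}$ \citep[Theorem 1]{fournier}. The values of $G_n$ follow from Theorems~\ref{thm:upper} and~\ref{thm:onesided} with $\log(1/\eps)=d^{-1}\log n$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Albergo and Vanden-Eijnden(2023)]{albergo} M.~S. Albergo and E.~Vanden-Eijnden. Building normalizing flows with stochastic interpolants. \emph{ICLR}, 2023.
\bibitem[Bailey and Telgarsky(2018)]{bailey} B.~Bailey and M.~Telgarsky. Size-noise tradeoffs in generative networks. \emph{NeurIPS}, 2018.
\bibitem[Benton et~al.(2024)]{benton} J.~Benton, G.~Deligiannidis and A.~Doucet. Error bounds for flow matching methods. \emph{Trans. Mach. Learn. Res.}, 2024.
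\bibitem[Beyler and Bach(2025)]{beyler} E.~Beyler and F.~Bach. Convergence of deterministic and stochastic diffusion-model samplers: a simple analysis in Wasserstein distance. Preprint, 2025.
\bibitem[Caffarelli(2000)]{caffarelli} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.
\bibitem[Chen et~al.(2025)]{chen} Y.~Chen, E.~Vanden-Eijnden and J.~Xu. Lipschitz-guided design of interpolation schedules in generative models. arXiv:2509.01629, 2025.
\bibitem[Fournier and Guillin(2015)]{fournier} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem[Hamilton(1986)]{hamilton} R.~S. Hamilton. Four-manifolds with positive curvature operator. \emph{J. Differential Geom.} 24, 1986.
\bibitem[Jiang and Zhang(2009)]{jiang} W.~Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37, 2009.
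\bibitem[Kunkel(2025)]{kunkel} L.~Kunkel. Distribution estimation via Flow Matching with Lipschitz guarantees. arXiv:2509.02337, 2025.
\bibitem[Kunkel and Trabs(2025)]{kunkeltrabs} L.~Kunkel and M.~Trabs. On the minimax optimality of Flow Matching through the connection to kernel density estimation. arXiv:2504.13336, 2025.
\bibitem[Li et~al.(2024)]{li} G.~Li, Y.~Wei, Y.~Chi and Y.~Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.
\bibitem[Lipman et~al.(2023)]{lipman} Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel and M.~Le. Flow matching for generative modeling. \emph{ICLR}, 2023.
\bibitem[Mikulincer and Shenfeld(2023)]{mikulincer} D.~Mikulincer and Y.~Shenfeld. On the Lipschitz properties of transportation along heat flows. \emph{Geometric Aspects of Functional Analysis}, 2023. arXiv:2201.01382.
\bibitem[Singh and P\'oczos(2018)]{singh} S.~Singh and B.~P\'oczos. Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855, 2018.
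\bibitem[St\'ephanovitch(2025)]{steph25} A.~St\'ephanovitch. Regularity of the score function in generative models. arXiv:2506.19559, 2025.
\bibitem[St\'ephanovitch(2026)]{steph26} A.~St\'ephanovitch. Lipschitz regularity in Flow Matching and Diffusion Models: sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.
\bibitem[Tsimpos et~al.(2025)]{tsimpos} P.~Tsimpos, Z.~Ren, J.~Zech and Y.~Marzouk. Optimal scheduling of dynamic transport. \emph{COLT}, 2025.
\bibitem[Yang et~al.(2026)]{yang} Z.~Yang, Y.~Wang, K.~Kawaguchi, V.~Braverman and H.~Cao. Heavy-tailed flow matching via random clocks. arXiv:2607.13841, 2026.
\bibitem[Zhou et~al.(2026)]{zhou} Y.~Zhou, L.~Zheng, Y.~Chen and G.~Li. Flow matching from non-Gaussian sources: a theory of efficient sampling. arXiv:2611.26407, 2026.
\end{thebibliography}

\appendix
\section{Additional proofs and helper results}\label{app}

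\begin{proof}[Proof of Lemma~\ref{lem:gronwall}]
The bound \eqref{eq:one} gives global forward existence and uniqueness for both flows. By the continuity equation, the flow $\psi$ of $v^{\PP}$ satisfies $\psi_t(Z)\sim p_t^{\PP}$. For almost every $t$,
\[
\frac{d}{dt}|\psi_t-\hat\psi_t|\le\Gamma_t|\psi_t-\hat\psi_t|+|v_t^{\PP}(\psi_t)-\hat v_t(\psi_t)| .
\]
Apply Gr\"onwall's lemma, take expectations and use the Cauchy--Schwarz inequality. This bounds $\W(p_1^{\PP},\PP^{\hat\psi_1(Z)})$ by the last term in the claim. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jacobian}]
The probabilities $\pi_i\propto w_ip_i$ satisfy $\nabla\pi_i=\pi_i(s_i-\sum_j\pi_js_j)$. Differentiating $v=\sum_i\pi_iv_i$ gives \eqref{eq:jacobian}. Given $i\ne j$ and $x$, choose the weights such that $\pi_i(x)=\pi_j(x)=1/2$. At this point,
\[
D_xv=\tfrac12(D_xv_i+D_xv_j)+\tfrac14(v_i-v_j)(s_i-s_j)^\top .
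\]
All three Jacobians have norm at most $\Gamma$, which yields \eqref{eq:pair}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fano}]
Choose a maximal set $y_1,\dots,y_N\in B$ with mutual distances at least $8\eps\sqrt d$. Comparing volumes gives $N\ge(8\eps)^{-d}\ge\eps^{-d/2}\ge8$. Write $p_j,v_j,s_j$ for the conditional densities, fields and scores. Put
\[
\bar p=\sum_jp_j,\qquad\pi_j=\frac{p_j}{\bar p},\qquad\mathcal H_t=-\sum_jp_j\log\pi_j .
\]
Then $N^{-1}\int\mathcal H_t\dd x$ is the conditional entropy of a uniformly chosen label given the position at time $t$. At $t=0$ it equals $\log N$. By the continuity equations,
\[
\partial_t\mathcal H_t=\dv\Big(\sum_jp_jv_j\log\pi_j\Big)-\frac{\bar p}{2}\sum_{i,j}\pi_i\pi_j\langle v_i-v_j,s_i-s_j\rangle .
\]
By \eqref{eq:pair}, the last term has absolute value at most $4\Gamma_t\bar p$.

The vector field under the divergence is bounded by $C'(1+\Gamma_t)(1+|x|)\bar p$, where $C'$ depends on $N$ and on the path. Integrate against a smooth cutoff that equals $1$ on $\{|x|\le R\}$, vanishes on $\{|x|\ge2R\}$ and has gradient at most $2/R$. The divergence then contributes at most a constant times $\int_0^1(1+\Gamma_t)\int_{|x|\ge R}\bar p\dd x\dd t$, which tends to $0$ as $R\to\infty$. Hence
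\[
\frac1N\int\mathcal H_1\dd x\ge\log N-4\Lambda .
\]
At time $1$, guessing the nearest $y_j$ fails with probability at most $1/4$ by Markov's inequality. Fano's inequality therefore bounds the left side by $\log2+\frac14\log N$. Since $N\ge8$,
\[
4\Lambda\ge\frac5{12}\log N\ge\frac5{24}\,d\log(1/\eps).\qedhere
\]
\end{proof}

\end{document}
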